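# Depth Undoes Localized Alignment in Node-level Out-of-distribution Generalization on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized alignment methods such as LoRe-CIA pull together nearby nodes of the same class, on the premise that these nodes share causal features and differ in spurious ones. A GNN, however, can see both nodes of a pair. It can make them agree by discarding the spurious feature, or by averaging it. We determine which of these the optimum does. On regular trees where the premise holds exactly, we optimize over all nonlinear GNNs of depth $L$. For a large alignment weight $\lambda$, the fraction of ERM's test bias that survives is $1-e^{-L/(\nu\lambda)}$, where $\nu$ is the speed of an explicit random walk. On training data the output tends to the causal predictor at every depth, which conceals the failure. On any finite graph, we show that a sufficiently deep optimum is a smoothing of ERM with the same bias and a smaller margin. Finally, for linear GNNs we find the exact condition under which depth reverses the effect of alignment, so that it increases the reliance on the spurious feature.

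## 1 INTRODUCTION

Invariant learning seeks predictors that remain valid when the distribution changes. It is hard to apply to node classification, where samples are dependent and environment labels are rarely available. The paper [IIL] argues that IRM and VREx fail once a Graph Neural Network (GNN) is deeper than the causal pattern of a node. As a remedy it proposes Cross-environment Intra-class Alignment (CIA) and a version without environment labels, LoRe-CIA, which aligns same-class nodes at most $t$ hops apart. CIA-LRA (Wang et al., 2024) builds on the same localized penalty.

The rationale is that spurious features change faster along the graph than causal ones, so a model that gives nearby nodes equal outputs should have dropped them. This treats the two nodes as separate inputs. In a GNN their receptive fields overlap, and a neighborhood average of a spurious feature is also nearly equal at both nodes. We therefore ask: *does localized alignment remove a spurious feature, or only average it?*

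Our contributions are the following.

1. In a model where the rationale holds exactly, we show that the answer is decided by the ratio of depth to alignment weight, and we compute the whole transition over all nonlinear GNNs (Section 3.2).
2. On arbitrary finite graphs, with arbitrary pair weights, we show that a deep aligned network keeps the test bias of empirical risk minimization (ERM) and loses margin (Section 3.3).
3. For linear GNNs, we give the exact threshold at which alignment, always helpful without message passing, becomes harmful at large depth (Section 4).
4. We solve an example in which depth alone moves test accuracy from 75% to 25% while training accuracy stays at 75% (Section 5).

## 2 PROBLEM FORMULATION

The graph is either finite or the infinite $d$-regular tree $T_d$, $d\ge3$. Write $B(v,r)$ for the ball of radius $r$. Node $v$ has a feature $X_v$ and a label $Y_v\in\{\pm1\}$. Training and test expectations are $\mathbb E$ and $\mathbb E'$. On a finite graph, $\mathrm{av}_v$ is the average over nodes. On $T_d$, distributions are automorphism-invariant, node functions are equivariant, and $\mathrm{av}_v$ is evaluation at a root $o$.

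The pair weights $W_{uv}=W_{vu}\ge0$ are functions of the labels and the graph. They vanish unless $Y_u=Y_v$ and $1\le\mathrm{dist}(u,v)\le t$. After absorbing a constant into $\lambda$, we assume $\sum_uW_{uv}\le1$. The weights of LoRe-CIA and CIA-LRA have this form. As in the theoretical model of [IIL], we use squared loss and align the outputs:

$$
\mathcal L_\lambda(f)=\mathbb E\,\mathrm{av}_v(f_v-Y_v)^2+\lambda\mathcal A(f),\qquad 
\mathcal A(f)=\tfrac12\,\mathbb E\,\mathrm{av}_v\sum_uW_{uv}(f_u-f_v)^2. \tag{1}
$$

A predictor has *depth $L$* if each $f_v$ is a square-integrable function of the features in $B(v,L)$. This class contains every $L$-layer message-passing network with finite loss. Its unique minimizer of (1) is $f^{L,\lambda}$, and ERM is the case $\lambda=0$.

Let $m_v=\mathbb E[Y_v\mid X]$ and $s=\lambda/(1+\lambda)$. Let $P$ be the symmetric stochastic matrix with off-diagonal entries $P_{uv}=\mathbb E[W_{uv}\mid X]$. Both $m$ and $P$ are functions of the input, defined by the training distribution.

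## 3 A THEORETICAL ANALYSIS OF LOCALIZED ALIGNMENT

### 3.1 THEORETICAL MODEL SETUP

Let $T_d$ represent a large community. Its nodes share a finite-valued causal feature $C$, and $X_v=(C,S_v)$, where the spurious feature $S_v$ takes finitely many values. Given $C$, the pairs $(Y_v,S_v)$ are i.i.d., and every value of the pair has positive training probability. A test environment may change the law of $S_v$ given $(C,Y_v)$ arbitrarily. The weights are

$$W_{uv}=w_{\mathrm{dist}(u,v)}\mathbf 1\{Y_u=Y_v\},\qquad w_1>0.$$

Here $m_v=\mathbb E[Y_v\mid C,S_v]$, so ERM equals $m$ at every depth. For $u\ne v$ we have $P_{uv}=w_{\mathrm{dist}(u,v)}(1+m_um_v)/2$. Define

$$c=\mathbb E[Y_o\mid C],\qquad c'=\mathbb E'[m_o\mid C].$$

Thus $c$ is the causal predictor and $c'-c$ is ERM's test bias in the community. Let $\zeta_n$ be the random walk from $o$ with transition matrix $P$ on test features, and let $\nu=\lim_n\mathrm{dist}(o,\zeta_n)/n$. Appendix A.2 shows that, given $C$, this speed is a positive constant.

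**Remark.**

1. This is the most favorable case of the premise in [IIL]. Paired nodes have identical causal features and conditionally independent spurious ones.
2. With two classes on a regular graph, LoRe-CIA's statistics $Q^{\rm diff}$ and $Q^{\rm same}$ coincide. Reading $0/0$ as $1$, its weights have the above form with $w_r\propto e^{1/r}$ for $1\le r\le t$.

### 3.2 SUCCESSFUL AND FAILURE CASES OF LORE-CIA

The proof of our main result is in Appendix A.2.

**Theorem 3.1.** ***(The ratio $L/\lambda$ decides what is learned)*** *Consider the model of Section 3.1.*

*(i) There is a constant $K$, depending only on $d$, $w$ and the training distribution, such that for all $L,\lambda\ge0$ and every input,*

$$|f_o^{L,\lambda}-c|\le K\,\frac{L+1}{1+\lambda}.$$

*(ii) If $\lambda\to\infty$ and $L/\lambda\to\kappa\in[0,\infty]$, then in every test environment*

$$f_o^{L,\lambda}\longrightarrow c+\big(1-e^{-\kappa/\nu}\big)(c'-c)\quad\text{in }L^1. \tag{2}$$

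Part (i) says that for $\lambda\gg L+1$, LoRe-CIA recovers the causal predictor, even when the spurious feature predicts better. Part (ii) says that for $L\gg\lambda$, it retains all of ERM's bias. In the training environment $c'=c$. Hence the training risk and the alignment loss $\mathcal A$ have the same limits in both regimes.

The mechanism is as follows. The optimum is the expected value of $m$ at the end of a random walk of about $\lambda$ steps. The walker remembers features only within distance $L$, and redraws all others from the training distribution. It leaves the original input after about $L/\nu$ steps. If it stops earlier, it reports a test average, $c'$. If it stops later, which has probability about $e^{-L/(\nu\lambda)}$, it reports a training average, $c$. Alignment therefore removes a feature only by forgetting it, and depth delays the forgetting.

### 3.3 THE FAILURE CASE ON ARBITRARY GRAPHS

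Now take any finite graph, training distribution and pair weights. Let $k$ and $\delta$ be such that, almost surely and for all $v$,

$$\big|m_v-\mathbb E[m_v\mid X_{B(v,k)}]\big|\le\delta,\qquad \sum_u\big|P_{vu}-\mathbb E[P_{vu}\mid X_{B(v,k+t)}]\big|\le\delta. \tag{3}$$

On a connected graph, this holds with $\delta=0$ when $k$ is the diameter. It holds with $k=1$ and $\delta=0$ when nodes are independent and $W_{uv}$ uses only labels within one hop of $u$ or $v$. Define the test bias and the training margin by

$$\mathrm{Bias}(f)=\mathbb E'\mathrm{av}_v(f_v-Y_v),\qquad \mathrm{Mar}(f)=\mathbb E\,\mathrm{av}_v Y_vf_v.$$

**Theorem 3.2.** ***(A deep aligned GNN smooths ERM)*** *Let $L\ge k$, and put*

$$\Gamma=\big(I+\lambda(I-P)\big)^{-1},\qquad \varepsilon=2s^{\lfloor (L-k)/t\rfloor+1}+2(1+\lambda)\delta.$$

*Then $\max_v|f^{L,\lambda}_v-(\Gamma m)_v|\le\varepsilon$ almost surely. For every test distribution whose feature law is absolutely continuous with respect to the training one,*

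$$|\mathrm{Bias}(f^{L,\lambda})-\mathrm{Bias}(m)|\le\varepsilon,\qquad \mathrm{Mar}(f^{L,\lambda})\le\mathrm{Mar}(m)-\frac{\lambda}{1+2\lambda}\mathcal A(m). \tag{4}$$

The proof is in Appendix A.3. Given $k$ and $\delta$, the error does not depend on the size or the degrees of the graph.

**Remark.**

1. Suppose that $\delta=0$, so that ERM is $m$, and that $\mathrm{Bias}(m)\ne0$ and $\mathcal A(m)>0$. By (4), the bias per unit margin, $|\mathrm{Bias}|/\mathrm{Mar}$, is strictly worse than ERM's for every $\lambda>0$ once $L$ is large. For small $\lambda$ this happens as soon as $L\ge k+t$, since then $\varepsilon\le2\lambda^2$.
2. At unlimited depth, the conservation of bias extends to cross-entropy. Let $\phi_v(X)$ be unrestricted representations, let $H$ be a linear head of full row rank, and take any penalty on the differences $\phi_u-\phi_v$. Adding one bounded $g(X)$ to every $\phi_v$ leaves the penalty unchanged. Differentiating in these directions at a minimizer gives $\sum_v\mathrm{softmax}(H\phi_v)=\sum_v\Pr(Y_v=\cdot\mid X)$.

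## 4 ALIGNMENT CAN INCREASE THE RELIANCE ON SPURIOUS FEATURES

We next allow homophily and let both features vary along the graph. On $T_d$, give the root a uniform label and flip it independently across each edge with probability $(1-h)/2$, where $0\le h<1/\sqrt{d-1}$. The invariant and spurious features are

$$X^1=Y+Z^1,\qquad X^2=Y+Z^2,\qquad \mathbb E[Z^i_uZ^i_v]=\sigma_i^2\theta_i^{\mathrm{dist}(u,v)}.$$

The $Z^i$ are centered Gaussian fields, independent of each other and of $Y$, with $\sigma_i>0$. The spurious feature varies faster: $0\le\theta_2<\theta_1<1$. We take $W_{uv}=\mathbf 1\{Y_u=Y_v\}/d$ on edges.

Let $A$ be the adjacency matrix divided by $d$. As in [IIL], we use a linear GNN with two branches. We minimize (1) over

$$f=p_1(A)X^1+p_2(A)X^2,\qquad \deg p_i\le L.$$

Let $M_i=\mathbb E[Y_o(p_i(A)X^i)_o]$. Under the concept shift $X^2=\eta Y+Z^2$, the margin becomes $M_1+\eta M_2$. We therefore measure reliance by the *spurious share* $\varsigma_L(\lambda)=M_2/(M_1+M_2)$ of the minimizer.

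**Theorem 4.1.** ***(Depth reverses the effect of alignment)*** *The share $\varsigma_0(\lambda)$ is strictly decreasing in $\lambda$. The limit $\varsigma_\infty(\lambda)=\lim_{L\to\infty}\varsigma_L(\lambda)$ exists, and for every $\lambda>0$,*

$$\operatorname{sign}\big(\varsigma_\infty(\lambda)-\varsigma_\infty(0)\big)=\operatorname{sign}\big(1-(d-1)\theta_1\theta_2\big).$$

The proof is in Appendix A.4. In particular, if the spurious noise is independent across nodes, then every positive $\lambda$ raises the spurious share at all large depths. Intuitively, a deep network reads the label from a slow feature through contrasts between neighbors, and from a fast feature through averages. Alignment suppresses the contrasts.

## 5 A WORKED EXAMPLE

In Section 3.1, let $C$ be a uniform sign and let $\Pr(Y_v=C\mid C)=3/4$. In training, $S_v$ is $Y_v$ flipped independently with probability $0.1$. Then $m_v=13C/14$ if $S_v=C$, and $m_v=-C/2$ otherwise. So ERM predicts $S_v$, while $c=C/2$.

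In test environment A, the flip probability is $0.9$. In environment B, it is $0.6$ when $Y_v=C$ and $0$ otherwise. Both have $\Pr(S_v=C\mid C)=0.3$, so they share the speed $\nu$ and the value $c'=-C/14$. The limit (2) is

$$C\left[\tfrac12-\tfrac47\big(1-e^{-\kappa/\nu}\big)\right],$$

which changes sign at $\kappa=\nu\ln8$.

Table 1: Exact limiting accuracy (%) of $\operatorname{sign}f$.

| Predictor | Training | Test A | Test B |
|---|---|---|---|
| ERM | 90 | 10 | 55 |
| LoRe-CIA, $\kappa<\nu\ln 8$ | 75 | 75 | 75 |
| LoRe-CIA, $\kappa>\nu\ln 8$ | 75 | 25 | 25 |

## 6 RELATED WORK

### 6.1 ALIGNMENT FOR OUT-OF-DISTRIBUTION GENERALIZATION

When paired inputs are encoded separately, matching them is known to isolate their shared content under suitable assumptions (Heinze-Deml & Meinshausen, 2021; Mahajan et al., 2021; von Kügelgen et al., 2021). The case $L=0$ of Theorem 3.1(i) is an instance of this principle. On graphs, the success result in [IIL] concerns CIA with environment labels and a causal feature that is constant on each class. Wang et al. (2024) support localized alignment with a PAC-Bayes bound. Neither determines the minimizer of the localized objective.

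### 6.2 ALIGNMENT AND MESSAGE PASSING

The resolvent $\Gamma$ is the label-propagation operator of Zhou et al. (2004), here with posterior pair weights. Yang et al. (2021) observe that Laplacian regularization helps MLPs but adds little to GNNs, and relate a variant of it to an infinitely deep GCN. Shan et al. (2026) show that message passing makes positive pairs similar before contrastive training, which weakens the learning signal. These two works are the closest to ours, and the idea that message passing can satisfy an alignment loss by itself is already present in them. Our results add the nonlinear optimum under distribution shift, its transition in $L/\lambda$, and the reversal.

The walk of Appendix A.2 extends the positive-pair Markov chain of Johnson et al. (2023) to overlapping inputs. Its analysis uses two standard ideas: regeneration on trees (Lyons et al., 1996) and the environment seen from the walker (Kipnis & Varadhan, 1986).

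## 7 CONCLUSION

Even when its premise holds exactly, localized alignment removes the spurious feature only if its weight is large compared with the depth. A much deeper network averages the feature and keeps ERM's bias. This suggests scaling $\lambda$ with $L$, or aligning before message passing. All our results concern population minimizers. We have not analyzed finite samples or gradient training.

## A PROOFS

Besides Birkhoff's ergodic theorem, we use two classical results.

- **Kesten (1959).** On $\ell^2(T_d)$, the operator $A$ has norm $\rho_d=2\sqrt{d-1}/d$. Its spectral measure $\mu_0$ at a vertex has a density, which is positive on $(-\rho_d,\rho_d)$.
- **Kingman (1968).** If $(g_j)$ is a stationary ergodic sequence of group elements of bounded word length, then $|g_1\cdots g_n|/n$ converges almost surely to a constant.

### A.1 THE MINIMIZER

Let $\langle f,g\rangle=\mathbb E\,\mathrm{av}_vf_vg_v$. Since $P$ is symmetric and stochastic, it is a self-adjoint contraction, and $\mathcal A(f)=\langle f,(I-P)f\rangle$ for every predictor $f$. On $T_d$ this uses the automorphism that exchanges two given nodes. Therefore

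$$\mathcal L_\lambda(f)=1-2\langle f,m\rangle+\langle f,(I+\lambda(I-P))f\rangle. \tag{5}$$

The orthogonal projection onto depth-$L$ predictors is $(\Pi g)_v=\mathbb E[g_v\mid X_{B(v,L)}]$. The minimizer solves $(1+\lambda)f-\lambda\Pi Pf=\Pi m$, so

$$f^{L,\lambda}=(1-s)\sum_{j\ge0}s^j(\Pi P)^j\Pi m. \tag{6}$$

Pairing the same equation with the constant $1$ gives $\langle f^{L,\lambda},1\rangle=\langle m,1\rangle$.

### A.2 PROOF OF THEOREM 3.1

Every node sees $C$, so the problem splits over its values. Fix one. Then $\mathbb Ef_o^{L,\lambda}=c$. By the full-support assumption, there is $\alpha>0$ with $P_{uv}\ge\alpha$ on every edge for every input. Below, $K$ denotes constants independent of $L$, $\lambda$ and the input. The *level* of $v$ is $|v|=\mathrm{dist}(o,v)$.

For $L\ge t$, define the *forgetful walk* as follows. Its state is a position $\xi_j$ together with features on $B(\xi_j,L)$. It starts at $o$ with the input $x$. From $v$, it reads the features in $B(v,t)$ and moves to $u$ with probability $P_{vu}$. It then erases the features outside $B(u,L)$, and draws those in $B(u,L)\setminus B(v,L)$ independently from the training law.

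The transition operator of this chain is $\Pi P$. Let $m_j$ be the value of $m$ at the walker's node at time $j$. By (6),

$$f_o^{L,\lambda}(x)=E_x\Big[(1-s)\sum_{j\ge0}s^jm_j\Big]. \tag{7}$$

**Step 1: the walk drifts away from every node.** For any fixed features, $P-\alpha dA$ is symmetric and nonnegative, with row sums $1-\alpha d$. Hence

$$\|P\|_{\ell^2}\le\rho:=1-\alpha d(1-\rho_d)<1.$$

Suppose $L\ge Nt$. A feature read during the first $N$ steps lies within distance $Nt$ of all earlier positions, so it has never been erased. These steps therefore follow a fixed matrix $P$, and $\Pr(\xi_j=y)\le\rho^j$ for all $y$ and all $j\le N$.

Fix a node $z$. Let $D$ be the length of the common initial segment of the geodesics from $\xi_0$ to $z$ and to $\xi_N$. Then

$$\mathrm{dist}(\xi_N,z)-\mathrm{dist}(\xi_0,z)=\mathrm{dist}(\xi_0,\xi_N)-2D.$$

If $D\ge i$, the walker came within distance $t$ of the $i$-th node on the geodesic to $z$, at some time $j\ge i/t-1$. So $\Pr(D\ge i)\le K\rho^{i/t}$. With $\varrho=\rho^{1/(5t)}$, this gives $E\varrho^{-4D}\le K$, uniformly in $N$. Also, for every $n$,

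$$E\varrho^{2\,\mathrm{dist}(\xi_0,\xi_N)}\le|B(o,n)|\rho^N+\varrho^{2n}.$$

By Cauchy–Schwarz we can fix $N\ge4$ such that, from every state and for every $z$,

$$E\varrho^{\mathrm{dist}(\xi_N,z)}\le\tfrac12\varrho^{\mathrm{dist}(\xi_0,z)}.$$

Steps have length at most $t$, so iterating gives $E\varrho^{\mathrm{dist}(\xi_j,z)}\le K2^{-j/N}\varrho^{\mathrm{dist}(\xi_0,z)}$ for all $j$. Apply Markov's inequality and sum over $j$. For $L\ge Nt$, from every state:

- **(a)** The distance to $z$ ever falls by at least $i$ from its present value with probability at most $K\varrho^i$.
- **(b)** The expected time for it to grow by at least $i$ is at most $K(i+1)$.

**Step 2: regeneration.** Let $L\ge Nt$ and $0\le R\le L$. Let $\tau$ be the first time that the level is at least $R$. We claim that some $F\in[-1,1]$, independent of $x$ and $R$, satisfies

$$\Big|E_x\Big[(1-s)\sum_{j\ge\tau}s^j(m_j-F)\Big]\Big|\le K\frac{L-R+1}{1+\lambda}. \tag{8}$$

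The *history* consists of the path and the features read so far. Given the history, features that have been drawn but not read are independent and have the training law.

A time is a *record* if its level exceeds $L$ and all earlier levels. Let $v$ be the position at a record, and let $T_v$ be the subtree consisting of $v$ and its descendants. Then $T_v$ is disjoint from $B(o,L)$, and no node of $T_v\setminus B(v,t)$ has been read.

Fix a feature value $a$. A record is *fresh* if all features in $B(v,t)$ equal $a$. An *excursion* runs from a fresh time until the walker first leaves $T_v$, which may never happen. During it, the walker reads only $T_v\cup B(v,t)$. So its duration $T$ and its sequence of $m$-values have one fixed law, whatever the history. Define $F$ by

$$E\sum_{j<T}s^j(m_j-F)=0,$$

with time counted from the start of the excursion. Then $F$ is a weighted average of values of $m$.

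From time $\tau$ on, start an excursion at each fresh time that is not inside an earlier excursion. Each contributes zero in expectation to (8). The left side of (8) is thus at most $2(1-s)$ times the expected time spent outside excursions after $\tau$. Four estimates bound this time by $K(L-R+1)$.

- By (b), the first record occurs within expected time $K(L-R+1)$ of $\tau$.
- From a record at $y$, a fresh time occurs within expected time $K$. To see this, fix a descendant $v$ at distance $2t+1$ from $y$. The ball $B(v,t)$ is unread. With probability bounded below, all its features equal $a$ and the walker goes straight to $v$. After a failed attempt of $2t+1$ steps, (b) gives a new record within expected time $K$.
- The expected number of excursions is at most $K$, because each is infinite with probability bounded below. Indeed, the walker can take a fixed large number of unit steps into $T_v$. By (a), it then stays out of $B(v,t)$ forever with probability at least $1/2$, and so never leaves $T_v$.
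- Let $H$ be the greatest distance from $v$ during an excursion. By (a), $\Pr(H\ge i,\ T<\infty)\le K\varrho^i$. When the excursion ends, the walker is at most $H+t$ below the highest level so far. By (b), the wait for the next record contributes at most $KE[(H+1)\mathbf 1_{T<\infty}]\le K$.

This proves (8).

**Step 3: part (i).** Suppose $L\ge Nt$. Taking $R=0$ in (8) gives $|f^{L,\lambda}_o(x)-F|\le K(L+1)/(1+\lambda)$ for all $x$. Averaging over training inputs bounds $|c-F|$ in the same way, which proves (i) for these $L$.

For each of the finitely many $L<Nt$, the depth-$L$ predictors form a finite-dimensional space, on which $I-\Pi P$ is positive semidefinite. If $g$ lies in its kernel, then $\mathcal A(g)=0$, so $g_u=g_v$ on all edges. Values at distant nodes are independent, so $g$ is constant. Since $m-c$ is orthogonal to the constants,

$$f^{L,\lambda}-c=\big(I+\lambda(I-\Pi P)\big)^{-1}(m-c)$$

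has norm at most $K/(1+\lambda)$. Every input on $B(o,L)$ has positive probability, so this bound also holds pointwise.

**Step 4: the walk without forgetting.** Identify $T_d$ with the Cayley graph of the free product of $d$ copies of $\mathbb Z/2$. The test features seen from $\zeta_j$ form a Markov chain. Since $P$ is symmetric and equivariant, their i.i.d. law is reversible for this chain.

A bounded harmonic function of the chain has zero Dirichlet form. Because $P_{uv}\ge\alpha$ on edges, it is translation-invariant, and hence constant, since an i.i.d. field is ergodic. So the chain is ergodic. It stays ergodic when the next increment is appended to its state, because averaging a harmonic function over that increment gives a harmonic function of the original chain. By the theorems of Birkhoff and Kingman, almost surely

$$\frac1n\sum_{j<n}m_{\zeta_j}\to c',\qquad \frac{|\zeta_n|}{n}\to\nu, \tag{9}$$

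with $\nu$ constant. It is positive because $\Pr(|\zeta_n|\le\epsilon n)\le|B(o,\epsilon n)|\rho^n\to0$ for small $\epsilon$.

**Step 5: part (ii).** The case $\kappa=0$ follows from (i). Let $\kappa>0$, so that $L\to\infty$, and take $R=L-\lceil\sqrt L\rceil$. Draw the input from the test law, and drive $\xi$ and $\zeta$ with the same randomness.

For large $L$, all nodes read before $\tau$ lie in $B(o,L)$. So the walks agree up to time $\tau$ unless $\xi$ reads a node that it erased earlier. This requires times $i<j<\tau$ with $\mathrm{dist}(\xi_i,\xi_j)>L-t$. Let $z$ be the last common ancestor of $\xi_i$ and $\xi_j$. Since $|\xi_j|<R$, we get $|\xi_i|-|z|>\sqrt L-t$. Between these times the walker passes within distance $t$ of $z$, so its level falls by more than $\sqrt L-2t$. By (a), (b) and a union bound over $i<\tau$, this has probability at most

$$K\,E[\tau]\,\varrho^{\sqrt L}\le KL\varrho^{\sqrt L}\to0.$$

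By (9), $\tau/L\to1/\nu$ in probability, so $s^\tau\to e^{-\kappa/\nu}$. Summation by parts in (9) gives, almost surely,

$$\sup_n\Big|(1-s)\sum_{j<n}s^j(m_{\zeta_j}-c')\Big|\to0\quad\text{as }s\to1.$$

Hence $(1-s)\sum_{j<\tau}s^jm_j\to c'(1-e^{-\kappa/\nu})$ in probability. These variables are bounded, so their conditional expectations given the input converge in $L^1$.

If $\kappa=\infty$, the remaining part of (7) is at most $E_xs^\tau$ in absolute value, and (2) follows. If $\kappa<\infty$, the right side of (8) tends to zero, so

$$f_o^{L,\lambda}=c'(1-e^{-\kappa/\nu})+Fe^{-\kappa/\nu}+o_{L^1}(1). \tag{10}$$

The number $F$ does not depend on the test law. Apply (10) to the training law, for which $c'=c$, and take expectations. Since $\mathbb Ef_o^{L,\lambda}=c$, we obtain $F\to c$. Substituting this into (10) proves (2). $\square$

### A.3 PROOF OF THEOREM 3.2

Let $\hat m$ and $\hat P$ be the conditional expectations in (3), and let $n=\lfloor(L-k)/t\rfloor$. The matrix $\hat P$ is row-stochastic and has range $t$. So $g_j=\hat P^j\hat m$ has depth $k+jt$ and satisfies $\|g_j\|_\infty\le1$.

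Let $\Pi'$ be either $\Pi$ or the identity, and put $h_j=(\Pi'P)^j\Pi'm$. For $j\le n$ we have $\Pi'g_j=g_j$. Therefore $\|h_0-g_0\|_\infty\le\delta$, and for $1\le j\le n$,

$$h_j-g_j=\Pi'\big[P(h_{j-1}-g_{j-1})+(P-\hat P)g_{j-1}\big].$$

Both $\Pi'$ and $P$ contract the supremum norm, so $\|h_j-g_j\|_\infty\le(j+1)\delta$ by induction.

Now compare (6) with $\Gamma m=(1-s)\sum_js^jP^jm$. The vectors $(\Pi P)^j\Pi m$ and $P^jm$ differ by at most $2(j+1)\delta$ for $j\le n$, and by at most $2$ otherwise. Since $(1-s)\sum_j(j+1)s^j=1+\lambda$, the total difference is at most $\varepsilon$.

The matrix $\Gamma$ is doubly stochastic, so $\mathrm{av}_v(\Gamma m)_v=\mathrm{av}_vm_v$ for every input. This gives the bound on the bias.

By (5), the minimum of $\mathcal L_\lambda$ over a closed linear class equals one minus the margin of its minimizer. The minimizer over all predictors is $\Gamma m$, so $\mathrm{Mar}(f^{L,\lambda})\le\langle m,\Gamma m\rangle$. Finally, $I-P$ has spectrum in $[0,2]$, where

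$$\frac1{1+\lambda x}\le1-\frac{\lambda x}{1+2\lambda}.$$

This gives the bound on the margin. $\square$

### A.4 PROOF OF THEOREM 4.1

**Step 1: the same-class condition.** Fix an edge $uv$ and write $\nabla g=g_u-g_v$. Splitting the tree at this edge gives

$$\nabla f=Y_uU-Y_vU'+Z,$$

where $Z$ is centered noise and $U,U'$ are functions of the edge flips on the two sides. The variables $U$, $U'$, $Z$ and $(Y_u,Y_v)$ are independent, and $U,U'$ have the same law. Hence, for every real $\beta$,

$$\mathbb E(\nabla f-\beta\nabla Y)^2=2\operatorname{Var}U+\mathbb EZ^2+(\mathbb EU-\beta)^2\,\mathbb E(\nabla Y)^2.$$

The minimum over $\beta$ is $2\operatorname{Var}U+\mathbb EZ^2$, which equals $\mathbb E[(\nabla f)^2\mid Y_u=Y_v]$.

**Step 2: spectral form.** Let $\mu_\theta$ be the spectral measure of $A$ for an invariant field with covariance $\theta^{\mathrm{dist}(u,v)}$. It is a probability measure on $[-1,1]$ with $\int p\,d\mu_\theta=(p(A)\varphi_\theta)(o)$, where $\varphi_\theta(v)=\theta^{|v|}$. Put

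$$q_\theta(x)=\frac{1+(d-1)\theta^2-d\theta x}{1-\theta^2}.$$

Direct substitution gives $q_\theta(A)\varphi_\theta=\mathbf 1_{\{o\}}$, so $q_\theta\mu_\theta=\mu_0$. The function $q_\theta$ is positive on $(-\rho_d,\rho_d)$. Thus $\mu_\theta$ equals $\mu_0/q_\theta$ plus at most one atom, located at the zero of $q_\theta$.

For the labels, $(d-1)h^2<1$ implies that $\varphi_h\in\ell^2$ and that $q_h(A)$ is invertible on $\ell^2$. Hence $\mu_h=\psi\mu_0$, with $\psi=1/q_h$ bounded.

Let $r=p_1+p_2$, $\lambda'=\lambda(1+h)/2$ and $\ell(x)=\lambda'(1-x)$. Since $\frac12\mathbb E(\nabla g)^2=\langle g,(I-A)g\rangle$, Step 1 shows that $\mathcal L_\lambda(f)$ is the minimum over $\beta$ of

$$\int\big[(r-1)^2+\ell(r-\beta)^2\big]\psi\,d\mu_0+\sum_{i=1}^2\sigma_i^2\int(1+\ell)p_i^2\,d\mu_{\theta_i}. \tag{11}$$

Also, $M_i=\int p_i\psi\,d\mu_0$.

**Step 3: depth zero.** For constant $p_i$, the optimal $\beta$ is $r$. Since $\int x\,d\mu_\theta=\theta$, minimizing (11) gives positive $M_i$ with

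$$\frac{M_2}{M_1}=\frac{\sigma_1^2\,(1+\lambda'(1-\theta_1))}{\sigma_2^2\,(1+\lambda'(1-\theta_2))}.$$

This ratio is strictly decreasing in $\lambda$, because $\theta_1>\theta_2$.

**Step 4: large depth.** Expression (11) is a continuous, coercive quadratic on $L^2(\mu_{\theta_1})\oplus L^2(\mu_{\theta_2})\oplus\mathbb R$. When $\lambda=0$ we omit $\beta$. Continuity, of both (11) and the $M_i$, holds because $\psi\mu_0\le K\mu_{\theta_i}$. Polynomials are dense, so the depth-$L$ minimizers converge to the unrestricted minimizer.

That minimizer vanishes at the atoms. Set $Q_i=q_{\theta_i}/\sigma_i^2$, $Q=Q_1+Q_2$ and $\omega=\psi Q/(1+\psi Q)\in(0,1)$. Pointwise minimization on $(-\rho_d,\rho_d)$ gives

$$p_i=\gamma\,\omega\,\frac{Q_i}{Q},\qquad \gamma=\beta+\frac{1-\beta}{1+\ell}.$$

For $\lambda=0$ we have $\gamma=1$. For $\lambda>0$, stationarity in $\beta$ reads

$$\beta\int\ell\psi(1-\omega)\,d\mu_0=(1-\beta)\int\frac{\ell\psi\omega}{1+\ell}\,d\mu_0.$$

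Both integrals are positive, so $0<\beta<1$. Thus $\gamma$ is positive and strictly increasing in $x$.

Let $\pi$ be the probability measure proportional to $\omega\psi\mu_0$. It does not depend on $\lambda$, and

$$\varsigma_\infty(\lambda)-\varsigma_\infty(0)=\frac{\operatorname{Cov}_\pi(\gamma,\,Q_2/Q)}{\int\gamma\,d\pi}.$$

The derivative of $Q_2/Q$ has everywhere the sign of

$$\theta_1\big(1+(d-1)\theta_2^2\big)-\theta_2\big(1+(d-1)\theta_1^2\big)=(\theta_1-\theta_2)\big(1-(d-1)\theta_1\theta_2\big).$$

Since $\gamma$ is strictly increasing and $\pi$ has a density, the covariance has this sign as well. $\square$
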